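\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tz}{\Theta^{(0)}}
\newcommand{\Ta}{\Theta^{(1)}}

\begin{document}
\title{Optimal Tail Exponents of the Exploration Time in the Search for a Change Point Anomaly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ processes turns abnormal at an unknown time, and a searcher probes one process per slot. The normal and abnormal parameters are unknown members of two finite sets. Didi, Gafni and Cohen gave a search that settles on the anomalous process within $n$ slots of the change, except with probability $Ce^{-\gamma\sqrt n}$. We determine how far this guarantee can be improved.

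The best possible tail is exponential. For the number of probes wasted on normal processes, the optimal worst-case exponent is the smallest R\'enyi divergence of order $1/M$ between an abnormal and a normal distribution. For the time of the last wasted probe, it is the smallest Chernoff information with the tilt restricted to $[0,1/M]$. Both formulas follow from a single-letter condition that describes the whole region of exponents, which may differ from one parameter configuration to another. The lower bound holds for all randomized rules, even if the change time is known. A deterministic algorithm approaches every point of the region uniformly in the change time, and retains the first-order Bayes risk of Didi, Gafni and Cohen.
\end{abstract}

\begin{IEEEkeywords}
Anomaly search, change point detection, controlled sensing, error exponents, R\'enyi divergence.
\end{IEEEkeywords}

\section{Introduction}

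We study the search problem of Didi, Gafni and Cohen \cite{dgc}. There are $M$ processes, called cells, and one of them is probed in each slot. All cells start with unknown parameters in a normal set $\Tz$. At an unknown deterministic time $\tau_c$, the parameter of one cell, the target, moves to an abnormal set $\Ta$. The algorithm of \cite{dgc}, called SCPA, has bounded expected exploration time after the change. This property rests on \cite[Lemma 1]{dgc}: if SCPA is never stopped, it probes only the target after time $\tau_c+n_{EST}$, where
\begin{equation}\label{eq:source}
\Pb(n_{EST}>n)\le Ce^{-\gamma\sqrt n}
\end{equation}
for some $C,\gamma>0$. We ask for the best bound of this kind that any search can satisfy.

Two quantities measure exploration without reference to a particular algorithm. The first is the number $W$ of post-change probes wasted on normal cells, which is the overhead that searching adds to the detection delay. The second is the lock-on time $T$, measured from the change to the last wasted probe. Under SCPA, $W\le T\le n_{EST}+1$.

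\subsection{Main Results}

Let $D_t$ denote the R\'enyi divergence of order $t$. The suprema of the exponents $\gamma$ for which some rule gives $W$, or $T$, a tail $Ce^{-\gamma n}$ for all parameters and all change times are, respectively,
\begin{equation}\label{eq:main}
\gamma_W^*=\min_{\theta\in\Ta,\,\varphi\in\Tz}D_{1/M}(\theta\|\varphi),
\qquad
\gamma_T^*=\min_{\theta\in\Ta,\,\varphi\in\Tz}\ \max_{0\le t\le 1/M}(1-t)D_t(\theta\|\varphi).
\end{equation}
This is Theorem~\ref{thm:worst}. A searcher who is told the change time and the hardest pair $(\theta,\varphi)$ cannot do better. Both exponents are of order $1/M$, whereas those of SCPA are at best exponentially small in $M$ in standard models (Remark~\ref{rem:scpa}).

Our main result, Theorem~\ref{thm:region}, allows a different exponent for each target location and each choice of parameters, and allows demands on $W$ and $T$ together. It decides which collections of exponents can be approached by one rule, through the sign of an explicit finite-dimensional quantity.

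The region shows a cost of the composite model that the first-order Bayes risk does not. In general no rule is best for all anomalies, because a normal cell can imitate a weak anomaly while a strong one goes unprobed. Theorem~\ref{thm:gauss} quantifies this cost for Gaussian observations, and gives the region in closed form for two cells. Finally, Theorem~\ref{thm:risk} shows that the optimal tails are compatible with the Bayes risk obtained in \cite{dgc}.

\subsection{Related Work}

Anomaly search descends from Chernoff's sequential design of experiments \cite{chernoff}. When the anomaly is present from the start, exponential bounds on settling times, with unspecified exponents, are used by Cohen and Zhao \cite{cz} and by Hemo et al.\ \cite{hemo}. Together with \eqref{eq:source}, these are the closest earlier results. Work on sampling control with a change point \cite{xmm,vfm,khh}, and recent work on composite anomaly identification \cite{tfm}, optimizes expected delay. Huang and Veeravalli \cite{hv} bound the tail of the delay for a single stream, where no exploration is needed. We know of no earlier determination of \eqref{eq:main} for general $M$, even with known densities and no change point.

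Our question is related to fixed-horizon active testing. Kartik, Nayyar and Mitra \cite{knm} found the Stein exponent $D(\varphi\|\theta)/M$ for certifying that all cells are normal. For a known pair, both exponents in \eqref{eq:main} are asymptotic to it as $M\to\infty$. For adaptive identification among many hypotheses, the exponent bounds of \cite{nav} do not match in general, and the optimal rate in \cite{kth} is a limit over an increasing number of batches. Degenne \cite{degenne} showed that instance-wise optimal rates need not be simultaneously attainable. The lock-on problem has a single-letter answer because the probe also serves as the guess, and the guarantee must hold at all times.

In bandit terms, $W$ counts suboptimal pulls in a problem with bounded regret \cite{lr,bpr}. With known densities, the myopic rule minimizes its Bayesian mean \cite{feldman,rodman}. Fan and Glynn \cite{fg} study regret tails when the regret is logarithmic.

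Several of our tools are borrowed. The selection step is a multiplicative form of Blackwell's approachability argument \cite{blackwell}, with an exponential-weights potential \cite{cbl}. Lemma~\ref{lem:sep} is the usual separation condition for error exponents \cite{tuncel}. Scanning over suffix windows goes back to Page and Lorden \cite{page,lorden}. Alternating between exploration and exploitation, with resets, follows \cite{hemo,dgc}.

\section{System Model and Problem Formulation}

\subsection{System Model}

There are $M\ge2$ cells. In slot $n=1,2,\dots$ the searcher probes cell $\phi(n)$ and observes $y(n)$. A selection rule chooses $\phi(n)$ from the past, possibly at random. Given the past, a cell with current parameter $\theta$ returns an observation with density $f_\theta$ with respect to a $\sigma$-finite measure $\mu$.

As in the analysis of \cite{dgc}, the sets $\Tz$ and $\Ta$ are finite, nonempty and disjoint. We assume that the Kullback--Leibler divergences satisfy $0<D(\theta\|\varphi)<\infty$ for all distinct parameters. The densities then have a common support, to which we restrict all integrals. For $0\le t<1$ we write
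\[
D_t(\theta\|\varphi)\triangleq-\frac1{1-t}\log\int f_\theta^{\,t}f_\varphi^{1-t}\,d\mu .
\]
This is nondecreasing in $t$ and tends to $D(\theta\|\varphi)$ as $t\uparrow1$ \cite{veh}.

A \emph{configuration} $h$ specifies the target $m$, its post-change parameter in $\Ta$, and a parameter in $\Tz$ for each other cell. The normal parameters may differ between cells. Before the change time $\tau_c\ge1$, the target also has a parameter in $\Tz$. We write $\Pb_{h,\tau_c}$ for the resulting law. Every supremum over $\tau_c$ includes the pre-change parameter of the target. A known model of normality is the case $|\Tz|=1$.

\subsection{Objective}

Run the selection rule forever. A probe is \emph{wasted} if $n\ge\tau_c$ and $\phi(n)\ne m$. Define
\[
W\triangleq|\{n\ge\tau_c:\phi(n)\ne m\}|,\qquad
T\triangleq\sup\{n-\tau_c+1:\ n\ge\tau_c,\ \phi(n)\ne m\},
\]
with $T=0$ if no probe is wasted.

\begin{definition}
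A \emph{requirement} is a triple $i=(h_i,\gamma_i,\kappa_i)$, where $h_i$ is a configuration, $\gamma_i>0$ and $\kappa_i\ge0$. A rule \emph{meets} it if
\begin{equation}\label{eq:req}
\sup_{\tau_c}\ \Eb_{h_i,\tau_c}\exp\{\gamma_iW+\kappa_i(T-W)\}<\infty,
\end{equation}
where the exponential is infinite when $W=\infty$.
\end{definition}

Taking $\kappa_i=0$ constrains $W$, and taking $\kappa_i=\gamma_i$ constrains $T$. A bounded exponential moment of order $\gamma$ gives a tail $Ce^{-\gamma n}$, and such a tail gives bounded exponential moments of all smaller orders. Thus moments and tails lead to the same optimal exponents.

Throughout, $I$ is a finite set of requirements in which every cell occurs as a target. We write $\rho I$ for the set obtained by multiplying all $\gamma_i$ and $\kappa_i$ by $\rho$.

\begin{definition}
The set $I$ is \emph{feasible} if, for each $\rho\in(0,1)$, a single selection rule meets every requirement in $\rho I$.
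\end{definition}

Our objective is to characterize the feasible sets.

\section{The Weighted Lock-on Search (WLS) Algorithm}

For $i\in I$, let $m_i$ be the target of $h_i$, and let $f_i^a$ be the post-change density of cell $a$ under $h_i$. Requirement $i$ \emph{charges} a probe of cell $a$ the amount
\[
r_i(a)\triangleq\begin{cases}\gamma_i,&a\ne m_i,\\ \kappa_i,&a=m_i.\end{cases}
\]
The exponent in \eqref{eq:req} is the total charge from $\tau_c$ through the last wasted probe. Put $\bar r\triangleq\max_{i,a}r_i(a)$. For probability vectors $v,w$ on $I$, with $e_j$ the unit mass at $j$, define
\begin{align}
\Phi_a(v)&\triangleq-\log\int\prod_{i\in I}(f_i^a)^{v_i}\,d\mu-\sum_{i\in I}v_ir_i(a),\label{eq:Phi}\\
\Lambda_a(w)&\triangleq\min_{j:\,m_j\ne a}\ \max_{0\le s\le1}\Phi_a\big((1-s)w+se_j\big),\label{eq:La}\\
\Lambda(I)&\triangleq\min_w\ \max_{1\le a\le M}\Lambda_a(w).\label{eq:L}
\end{align}
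The integrand in \eqref{eq:Phi} is at most $\sum_\theta f_\theta$, so $\Phi_a$ and $\Lambda_a$ are continuous.

A \emph{window} is a run of consecutive observations of one cell $a$. Its \emph{scores} are
\[
X_i\triangleq\sum_{t\text{ in the window}}\big[\log f_i^a(y(t))+r_i(a)\big],\qquad i\in I.
\]
The window is \emph{suspicious} if $\max_{i:\,m_i=a}X_i>\max_{j:\,m_j\ne a}X_j$.

\subsection{Description of the Algorithm}

WLS has integer parameters $B,J$ and a real parameter $\eta>0$. They depend on $I$ and the densities, and are chosen in the Appendix. Time is divided into \emph{visits}, each to a single cell, and $J$ consecutive visits form an \emph{epoch}. The state $(U_i)_{i\in I}$ is set to zero at the start of every epoch. A visit proceeds as follows.

\begin{enumerate}
\item \emph{Phase 1: Weighted exploration.} Set $w_i=e^{\eta U_i}/\sum_je^{\eta U_j}$. Select the cell $a$ that maximizes $\Lambda_a(w)$, breaking ties by index, and probe it $B$ times.
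\item \emph{Phase 2: Exploitation.} Number the observations of this visit $1,2,\dots$. After observation $n\ge B$, probe $a$ again if at least one of the windows
\begin{equation}\label{eq:windows}
(k,n],\qquad k=0\quad\text{or}\quad B\le k\le n-B,
\end{equation}
is suspicious. Otherwise the visit ends.
\item \emph{Phase 3: Update.} Add the score $X_i$ of the whole visit to $U_i$, for each $i$, and begin the next visit.
\end{enumerate}

\subsection{Insights and Discussion on the WLS Algorithm}

\subsubsection{The criterion} Suppose the samples of cell $a$ look like draws from $q$. Under requirement $i$ this costs $D(q\|f_i^a)$ per sample in log-probability, and the searcher needs that cost to cover the charge. By Lemma~\ref{lem:var}, $\Lambda_a(w)\ge0$ means that every $q$ does one of two things. It covers the charge on $w$-average, or it covers the charge of every requirement whose target is not $a$. Phase 1 uses the first alternative. Phase 2 uses the second, since requirements with target $a$ pay for a visit to $a$ only if the searcher later leaves it.

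\subsubsection{The change point} Resets remove old data from the weights, and the windows with $k>0$ remove old data from the current visit. The restriction on $k$ in \eqref{eq:windows} ensures that a continuing visit splits exactly into long suspicious windows. Hence the extra windows cost nothing in the exponent.

\subsubsection{Complexity} WLS stores one score per requirement. With unknown normal parameters, the number of configurations is exponential in $M$. We have not optimized the computation or the constants in the tail bounds.

\section{Performance Analysis}

\begin{theorem}\label{thm:region}
A set $I$ of requirements is feasible if and only if $\Lambda(I)\ge0$. More precisely:
\begin{enumerate}
\item[(a)] If $\Lambda(I)<0$, then under every selection rule the expectation in \eqref{eq:req} is infinite at $\tau_c=1$ for some $i\in I$.
\item[(b)] If $\Lambda(I)\ge0$, then $\Lambda(\rho I)>0$ for every $\rho\in(0,1)$.
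\item[(c)] If $\Lambda(I)>0$, then WLS with suitable $B,\eta,J$ meets every requirement in $I$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a)--(c) are proved in Appendix~\ref{app:region}. They give the equivalence because $|\Lambda(\rho I)-\Lambda(I)|\le(1-\rho)\bar r$.
\end{proof}

Since (a) uses only $\tau_c=1$, not knowing the change time does not shrink the region.

\subsection{Search without Side Information}

\begin{theorem}\label{thm:worst}
The supremum of the $\gamma$ for which there are a selection rule and a constant $C$ with
\[
\Pb_{h,\tau_c}(W>n)\le Ce^{-\gamma n}\qquad\text{for all }h,\ \tau_c,\ n
\]
equals $\gamma_W^*$ in \eqref{eq:main}. With $T$ in place of $W$, the supremum equals $\gamma_T^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:worst}.
\end{proof}

\begin{remark}\label{rem:scpa}
Since $(1-t)D_t(\theta\|\varphi)=tD_{1-t}(\varphi\|\theta)$, both exponents are asymptotic to $\min_{\theta,\varphi}D(\varphi\|\theta)/M$ as $M\to\infty$. Compare SCPA as analyzed in \cite{dgc}, with one observation per cell in each exploration round. Let $\tau_c=1$ and give all normal cells the same parameter. Let $p$ be the probability that the maximum likelihood estimate from one normal observation lies in $\Tz$, and suppose $p<1$, as in Gaussian and exponential models. SCPA leaves exploration only if at least $M-2$ normal cells are classified as normal. This has probability at most $(M-1)p^{M-2}$ per round. For large $M$, therefore,
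\[
\Pb\big(W\ge k(M-1)\big)\ge\big(1-(M-1)p^{M-2}\big)^k ,
\]
so the exponents of SCPA are $O(p^M)$.
\end{remark}

One might hope for a much larger exponent when the anomaly is strong. The next bound does not involve the strength of the actual anomaly.

\begin{corollary}\label{cor:decoy}
If $I$ is feasible and $i,j\in I$ satisfy $m_i=a\ne m_j$, then $\gamma_j\le D(f_i^a\|f_j^a)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:worst}.
\end{proof}

Thus, if a rule gives $W$ an exponential tail in every configuration, its exponent is at most $\min_{\theta\in\Ta}D(\theta\|\varphi)$ whenever some normal cell has parameter $\varphi$.

\subsection{Search Under a Known Model of Normality}

Let $f_\theta$ be the $\mathcal N(\theta,1)$ density and let $\Tz=\{0\}$. Put $d_\theta\triangleq\theta^2/2$ and $R\triangleq\max_{\Ta}d_\theta/\min_{\Ta}d_\theta$. A \emph{profile} $(\gamma_\theta)_{\theta\in\Ta}$ is the set of requirements that asks for exponent $\gamma_\theta$ for $W$ whenever the anomaly is $\theta$, in any cell. If $\theta$ were known, the optimal exponent would be $d_\theta/M$, by Theorem~\ref{thm:worst}.

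\begin{theorem}\label{thm:gauss}
In this Gaussian model the following hold.
\begin{enumerate}
\item[(a)] For $M=2$, a profile is feasible if and only if
\begin{equation}\label{eq:two}
\frac{\gamma_\theta}{d_{\theta'}}+\frac{\gamma_{\theta'}}{d_\theta}\le1\qquad\text{for all }\theta,\theta'\in\Ta .
\end{equation}
\item[(b)] For $M\ge2$, let $g^*$ be the largest $g$ for which the profile $\gamma_\theta=g\,d_\theta$ is feasible. Then
\[
\frac1{M-1+R}\le g^*\le\frac1{\max\{M,R\}},
\]
and $g^*<1/M$ whenever $R>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

Not knowing the size of the anomaly therefore always has a cost. The loss factor $1/(Mg^*)$ is close to one when $R\ll M$, and close to $R/M$ when $R\gg M$.

\subsection{Bayes Risk}

The risk in \cite{dgc} is the probability of a premature or wrong declaration plus $c\,\Eb(\tau-\tau_c)^+$, where $\tau$ is the stopping time. We add a standard likelihood ratio test to WLS. Stop at the first $n$ for which, with $a=\phi(n)$ and some $k\le n$,
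\begin{equation}\label{eq:stop}
\max_{\theta\in\Ta}\ \min_{\varphi\in\Tz}\ \sum_{k\le t\le n:\ \phi(t)=a}\log\frac{f_\theta(y(t))}{f_\varphi(y(t))}\ \ge\ A_k\triangleq\log\frac{M|\Ta|\,k(k+1)}{c},
\end{equation}
and declare cell $a$.

\begin{theorem}\label{thm:risk}
Let $\Lambda(I)>0$, and let $I$ contain a requirement for every configuration. Then WLS with \eqref{eq:stop} errs with probability at most $c$. If $\tau_c=O((-\log c)^{1-\delta})$ for some $\delta\in(0,1)$, as assumed in \cite{dgc}, its risk under anomaly $\theta$ is at most
\[
(1+o(1))\,\frac{-c\log c}{\min_{\varphi\in\Tz}D(\theta\|\varphi)}\qquad\text{as }c\to0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

This is the value in \cite[Theorem 1]{dgc}, and for $|\Tz|=1$ it is the value in \cite[Theorem 2]{dgc}.

\section{Numerical Examples}

The following values are evaluations of our formulas.

\emph{Exponential observations.} For rates $\theta$ and $\varphi$ with $x=\theta/\varphi$,
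\[
(1-t)D_t(\theta\|\varphi)=\log(1-t+tx)-t\log x,
\]
which increases with $x>1$. Take $M=5$, $\Tz=\{0.1,0.2,\dots,1\}$ and $\Ta=\{2,\dots,10\}$, as in the first experiment of \cite{dgc}. The hardest pair has $x=2$, which gives $\gamma_T^*\approx0.0437$ and $\gamma_W^*\approx0.0546$.

For a single pair with $x=100$, the unrestricted maximum over $t$ is at $t\approx0.207$. Hence $\gamma_T^*$ equals the Chernoff information, about $2.11$, for $M=2,3,4$. It starts to decrease only at $M=5$.

\emph{Gaussian observations.} With unit variance and distance $\Delta$ between $\Tz$ and $\Ta$,
\[
\gamma_W^*=\frac{\Delta^2}{2M},\qquad\gamma_T^*=\frac{(M-1)\Delta^2}{2M^2}.
\]
For $M=2$, $\Tz=\{0\}$ and $\Ta=\{1,2\}$, the exponents of $W$ with a known anomaly are $1/4$ and $1$. By \eqref{eq:two}, the largest fraction of both that one rule can approach is $8/17$.

\section{Conclusion}

We found the exact region of tail exponents for exploration in single-probe change point anomaly search over finite parameter sets. In the worst case, the stretched exponential bound of \cite{dgc} can be replaced by exponential bounds with any exponents below \eqref{eq:main}, and with none above. An unknown change time has no effect on the region, while unknown parameters force a trade-off between configurations. We have not determined whether boundary points are attained exactly, nor the region with several probes per slot.

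\section{Appendix}

\subsection{Proof of Theorem \ref{thm:region}}\label{app:region}

Let $\mathcal Q$ be the set of densities $q$ with $D(q\|f_\theta)<\infty$ for every parameter $\theta$. For $q\in\mathcal Q$ put
\[
\Delta_i(a,q)\triangleq D(q\|f_i^a)-r_i(a).
\]

\begin{lemma}\label{lem:var}
For every cell $a$, probability vector $w$ and $j\in I$,
\[
\max_{0\le s\le1}\Phi_a\big((1-s)w+se_j\big)=\min_{q\in\mathcal Q}\ \max\Big\{\sum_iw_i\Delta_i(a,q),\ \Delta_j(a,q)\Big\}.
\]
\end{lemma}
\begin{proof}
Let $q_v$ be the density proportional to $\prod_i(f_i^a)^{v_i}$. Uniformly in $v$, it is bounded by a constant times $\sum_\theta f_\theta$. Since all divergences are finite, every log-likelihood ratio between two parameters is integrable under every $f_\theta$. Hence $q_v\in\mathcal Q$, and $\Delta_i(a,q_v)$ is continuous in $v$ by dominated convergence. Direct computation gives
\begin{equation}\label{eq:gibbs}
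\sum_iv_i\Delta_i(a,q)=\Phi_a(v)+D(q\|q_v),\qquad q\in\mathcal Q .
\end{equation}
This shows that the left side in the lemma is at most the right side.

For the reverse inequality, put $v(s)=(1-s)w+se_j$,
\[
F(s)=\sum_iw_i\Delta_i(a,q_{v(s)}),\qquad G(s)=\Delta_j(a,q_{v(s)}).
\]
By \eqref{eq:gibbs}, $(1-s)F(s)+sG(s)=\Phi_a(v(s))$. Take $s=0$ if $F(0)\ge G(0)$, and take $s=1$ if $G(1)\ge F(1)$. If neither holds, continuity gives an $s$ with $F(s)=G(s)$. In each case $\max\{F(s),G(s)\}=\Phi_a(v(s))$.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $\Lambda(I)=-\lambda<0$, and let $w$ attain the minimum in \eqref{eq:L}. By Lemma~\ref{lem:var}, for each cell $a$ there are a requirement $j_a$ with $m_{j_a}\ne a$ and a density $q_a\in\mathcal Q$ such that
\begin{equation}\label{eq:qa}
\sum_iw_i\Delta_i(a,q_a)\le-\lambda,\qquad\Delta_{j_a}(a,q_a)\le-\lambda .
\end{equation}
We may take $q_a$ of the form $q_v$, so it is positive on the common support.

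Fix any selection rule. Let $\mathbf Q$ be the law under which the successive probes of each cell $a$ return independent samples from $q_a$. Define
\[
R_i(n)=\sum_{t\le n}r_i(\phi(t)),\qquad
Z_i(n)=e^{R_i(n)}\prod_{t\le n}\frac{f_i^{\phi(t)}(y(t))}{q_{\phi(t)}(y(t))},\qquad
Z=\sum_{i\in I}\sum_{n\ge1}Z_i(n)\one\{\phi(n)\ne m_i\}.
\]
Let $N_a(n)$ count the probes of $a$ up to time $n$. The strong law, applied to each cell's sequence of samples, gives
\begin{equation}\label{eq:slln}
\log Z_i(n)=-\sum_aN_a(n)\Delta_i(a,q_a)+o(n)\qquad\mathbf Q\text{-a.s., for all }i .
\end{equation}

On a path satisfying \eqref{eq:slln} there are two cases.
\begin{itemize}
\item The rule eventually probes a single cell $a$. Then $Z_{j_a}(n)\to\infty$ by the second inequality in \eqref{eq:qa}. All these terms, for large $n$, are counted in $Z$.
\item We have $\phi(n)\ne\phi(n+1)$ for infinitely many $n$. For each such $n$, the first inequality in \eqref{eq:qa} gives an $i$ with $-\sum_aN_a(n)\Delta_i(a,q_a)\ge\lambda n$. Both $Z_i(n)$ and $Z_i(n+1)$ are then at least $e^{\lambda n-o(n)}$. One of the two probes differs from $m_i$, so one of these terms is counted in $Z$.
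\end{itemize}
Thus $Z=\infty$ $\mathbf Q$-almost surely.

Between consecutive wasted probes, $R_i$ grows by at least $\gamma_i$. Changing measure term by term and summing a geometric series gives
\[
\infty=\Eb_{\mathbf Q}Z=\sum_i\Eb_{h_i,1}\sum_ne^{R_i(n)}\one\{\phi(n)\ne m_i\}
\le\sum_i\frac{\Eb_{h_i,1}\exp\{\gamma_iW+\kappa_i(T-W)\}}{1-e^{-\gamma_i}} .
\]
So one of the expectations on the right is infinite.
\end{proof}

\begin{lemma}\label{lem:sep}
Suppose $\Lambda(I)\ge0$ and $m_i=a\ne m_j$. Then $\Phi_a((1-s)e_i+se_j)\ge\Lambda(I)$ for some $s\in(0,1]$.
\end{lemma}
\begin{proof}
For $b\ne a$, requirement $i$ is allowed in the minimum that defines $\Lambda_b$. Hence $\Lambda_b(e_i)\le\Phi_b(e_i)=-\gamma_i<0$. By continuity, for some $u>0$ the vector $w=(1-u)e_i+ue_j$ has $\Lambda_b(w)<0$ for all $b\ne a$. It follows that $\Lambda_a(w)\ge\Lambda(I)$. Taking this $j$ in \eqref{eq:La} gives the claim, with $s\ge u$.
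\end{proof}

\begin{proof}[Proof of part (b)]
Mark the quantities for $\rho I$ with a prime, so that
\[
\Phi_a'(v)=\Phi_a(v)+(1-\rho)\sum_iv_ir_i(a).
\]
The last term is positive whenever $v$ gives mass to a requirement whose target is not $a$. By compactness, it suffices to find, for each $w$, a cell with $\Lambda_a'(w)>0$.

If $w$ gives mass to two different targets, any $a$ with $\Lambda_a(w)\ge0$ works. Otherwise all requirements in the support of $w$ have one target $a$. Fix $j$ with $m_j\ne a$. For each $i$ in the support, Lemma~\ref{lem:sep} gives an $s>0$ with $\Phi'_a((1-s)e_i+se_j)>0$. By \eqref{eq:gibbs}, any $q$ with $\Delta'_j(a,q)\le0$ then has $\Delta'_i(a,q)>0$ for all these $i$, and so $\sum_iw_i\Delta'_i(a,q)>0$. The minimum in Lemma~\ref{lem:var} is attained, so it is positive. Since $j$ was arbitrary, $\Lambda'_a(w)>0$.
\end{proof}

We turn to part (c). From here to the end of this subsection, $\lambda\triangleq\Lambda(I)>0$. Choose $B$ so large that
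\begin{equation}\label{eq:B}
\varepsilon\triangleq|I|\sum_{n\ge B}e^{-\lambda n}\qquad\text{satisfies}\qquad\varepsilon\,(1+2|I|e^{\bar r})\le\tfrac14 .
\end{equation}
For a window of $n$ observations of cell $a$ and a set $A$ of observation sequences, the definitions give
\begin{equation}\label{eq:int}
\int_Ae^{X_i}\,d\mu^n=e^{r_i(a)n}\,\Pb_i^a(A),\qquad\int e^{v\cdot X}\,d\mu^n=e^{-n\Phi_a(v)},
\end{equation}
where $\Pb_i^a$ is the law of an i.i.d.\ sequence with density $f_i^a$. We write $\sigma\le\infty$ for the length of a visit. Given the cell, $\sigma$ depends only on that visit's observations.

\begin{lemma}\label{lem:window}
Consider a window of $n$ observations of cell $a$.
\begin{enumerate}
\item[(i)] If $m_j\ne a$, then $\Pb_j^a(\text{suspicious})\le|I|e^{-(\gamma_j+\lambda)n}$.
\item[(ii)] If $m_i=a$, then $\Pb_i^a(\text{not suspicious})\le|I|e^{-(\kappa_i+\lambda)n}$.
\end{enumerate}
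Moreover, for a visit to a cell $a\ne m_j$,
\begin{equation}\label{eq:long}
\sum_{n\ge B}e^{\gamma_jn}\,\Pb_j^a(\sigma>n)\le2\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
For $m_i=a\ne m_j$, Lemma~\ref{lem:sep} and \eqref{eq:int} give
\[
\int e^{\min\{X_i,X_j\}}\,d\mu^n\le\int e^{(1-s)X_i+sX_j}\,d\mu^n\le e^{-\lambda n}.
\]
On a suspicious window, $X_j=\min\{X_i,X_j\}$ for some $i$ with $m_i=a$. On any other window, $X_i=\min\{X_i,X_j\}$ for some $j$ with $m_j\ne a$. A union bound and \eqref{eq:int} prove (i) and (ii).

If $\sigma>n\ge B$, some window $(k,n]$ in \eqref{eq:windows} is suspicious. Its length is at least $B$, and either $k=0$ or $\sigma>k\ge B$. By induction, $(0,n]$ splits into consecutive suspicious windows of lengths $n_1,\dots,n_l\ge B$. For fixed lengths these windows are independent. By (i), the left side of \eqref{eq:long} is at most
\[
\sum_{l\ge1}\ \sum_{n_1,\dots,n_l\ge B}\ \prod_{u=1}^l|I|e^{-\lambda n_u}=\sum_{l\ge1}\varepsilon^l\le2\varepsilon .\qedhere
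\]
\end{proof}

Fix $i\in I$ and $\tau_c$, and work under $\Pb_{h_i,\tau_c}$. The \emph{factor} of a visit or an epoch is zero if it never ends. Otherwise it is the exponential of the sum of $r_i(\phi(n))$ over its slots $n\ge\tau_c$. Call the visit that contains slot $\tau_c$ visit $0$.

\begin{lemma}\label{lem:visit}
There is a constant $C\ge1$, independent of $\tau_c$, such that the factor of visit $0$ has mean at most $C$, and the factor of each later visit has conditional mean at most $C$ given the past. Almost surely, every visit to a cell other than $m_i$ ends.
\end{lemma}
\begin{proof}
A cell $a\ne m_i$ has density $f_i^a$ at all times. By \eqref{eq:long}, a visit to it ends almost surely, and given the past at its start,
\[
\Eb\,e^{\gamma_i\sigma}\le e^{\bar rB}+2\varepsilon e^{\bar r}\triangleq C_1 .
\]
This covers later visits to normal cells. If visit $0$ is to such a cell and starts at time $\tau_c-d$, its factor is $e^{\gamma_i(\sigma-d)}$. Summing over $d\ge0$ bounds the contribution of this case by $C_1/(1-e^{-\gamma_i})$.

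Now consider a visit to the target. Let $d\ge0$ be the number of its observations taken before $\tau_c$, and condition on the history before its observation $d+1$. Put $k=\max\{d,B\}$. If $\sigma=n\ge k+B$, then $(k,n]$ is one of the windows \eqref{eq:windows}, so it is not suspicious. This window contains only post-change observations. Since $k-d\le B$, Lemma~\ref{lem:window}(ii) gives
\[
\Eb\big[e^{\kappa_i(\sigma-d)};\,\sigma<\infty\big]\le e^{2\bar rB}+e^{\bar rB}\sum_{n\ge k+B}|I|e^{-\lambda(n-k)}\le2e^{2\bar rB}.
\]
Take $C=C_1/(1-e^{-\gamma_i})+2e^{2\bar rB}$.
\end{proof}

\begin{lemma}\label{lem:epoch}
There are $\eta>0$ and $J$, independent of $i$ and $\tau_c$, such that the factor of any epoch starting at or after $\tau_c$ has conditional mean at most $1/2$ given the past.
\end{lemma}
\begin{proof}
Let $V=(\sum_ke^{\eta U_k})^{1/\eta}$. A completed visit with initial weights $w$ and scores $X$ multiplies $V$ by
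\[
G_\eta(w,X)=\Big(\sum_kw_ke^{\eta X_k}\Big)^{1/\eta}.
\]
We claim that for small $\eta$, for every $w$ and the cell $a$ selected at $w$,
\begin{equation}\label{eq:contract}
\sum_{n\ge B}\int_{\{\sigma=n\}}G_\eta(w,X)\,d\mu^n\le\tfrac12 .
\end{equation}
When a visit ends, the window consisting of the whole visit is not suspicious. Hence
\begin{equation}\label{eq:end}
\max_kX_k=X_j\quad\text{for some $j$ with }m_j\ne a .
\end{equation}

\emph{Terms with $n>B$.} By \eqref{eq:end}, $G_\eta\le\sum_{j:\,m_j\ne a}e^{X_j}$. By \eqref{eq:int} and \eqref{eq:long}, these terms sum to at most
\[
\sum_{j:\,m_j\ne a}\ \sum_{n>B}e^{\gamma_jn}\,\Pb_j^a(\sigma>n-1)\le2|I|e^{\bar r}\varepsilon .
\]

\emph{The term $n=B$.} First replace $G_\eta$ by $G_0\triangleq e^{w\cdot X}$. The selected cell has $\Lambda_a(w)\ge\lambda$. So for each $j$ with $m_j\ne a$ there is $v^j=(1-s_j)w+s_je_j$ with $\Phi_a(v^j)\ge\lambda$. The index $j$ in \eqref{eq:end} satisfies $w\cdot X\le v^j\cdot X$. Therefore
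\[
\int_{\{\sigma=B\}}G_0\,d\mu^B\le\sum_{j:\,m_j\ne a}\int e^{v^j\cdot X}\,d\mu^B\le|I|e^{-\lambda B}\le\varepsilon .
\]
As $\eta\downarrow0$, the power mean $G_\eta$ decreases to $G_0$, and it is dominated by the integrable function $\sum_ke^{X_k}$. For each cell, $\int(G_\eta-G_0)\,d\mu^B$ is thus a continuous function of $w$ that decreases to zero. By Dini's theorem, some $\eta>0$ makes it at most $1/4$ for all $w$ and all cells. With \eqref{eq:B}, this proves \eqref{eq:contract}.

An epoch starts with $V=|I|^{1/\eta}$. Integrate the final value of $V$ over all observation sequences that complete the epoch, using $\mu^n$ for sequences of length $n$. Applying \eqref{eq:contract} to the $J$ visits, from last to first, bounds this integral by $2^{-J}|I|^{1/\eta}$. Choose $J$ to make this at most $1/2$.

At the end of the epoch, $e^{U_i}$ equals the factor of the epoch times the density of its observations under $h_i$. Since $e^{U_i}\le V$, the lemma follows.
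\end{proof}

\begin{proof}[Proof of part (c)]
Let $Y_l$ be the product of the factors of visits $0,\dots,l$, and let $Y_l=0$ if one of them never ends. Visits $1,\dots,l$ consist of at least $l/J-2$ whole epochs and at most $2J$ other visits. Lemmas~\ref{lem:visit} and~\ref{lem:epoch} give
\[
\Eb\,Y_l\le C^{2J+1}\,2^{\,2-l/J}.
\]
This is summable, and $Y_l\ge1$ if visit $l$ ends. So almost surely some visit never ends, and by Lemma~\ref{lem:visit} it is a visit to the target. The last wasted probe, if there is one, is the last probe of a completed visit. Hence
\[
\exp\{\gamma_iW+\kappa_i(T-W)\}\le1+\sum_{l\ge0}Y_l ,
\]
and the mean of the right side is bounded independently of $\tau_c$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:worst} and Corollary \ref{cor:decoy}}\label{app:worst}

Let $I$ contain $(h,\gamma,\kappa)$ for every configuration $h$. We show that $\Lambda(I)\ge0$ if and only if
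\begin{equation}\label{eq:pair}
\max_{0\le t\le1/M}\big[(1-t)D_t(\theta\|\varphi)-(1-t)\gamma-t\kappa\big]\ge0\qquad\text{for all }\theta\in\Ta,\ \varphi\in\Tz .
\end{equation}

Suppose \eqref{eq:pair} fails for $(\theta,\varphi)$. Let $w$ be uniform on the $M$ configurations in which the target has parameter $\theta$ and all other cells have $\varphi$. Given $a$, take $j$ among them with $m_j\ne a$. Then $\Phi_a((1-s)w+se_j)$ is the bracket in \eqref{eq:pair} at $t=(1-s)/M$. So $\Lambda_a(w)<0$ for every $a$.

Suppose \eqref{eq:pair} holds. Given $w$, choose a cell $a$ with $p\triangleq\sum_{i:\,m_i=a}w_i\ge1/M$. Fix $j$ with $m_j\ne a$ and $q\in\mathcal Q$, and put
\[
x=\min_{\varphi\in\Tz}D(q\|f_\varphi)-\gamma,\qquad z=\min_{\theta\in\Ta}D(q\|f_\theta)-\kappa .
\]
Then $\Delta_j(a,q)\ge x$ and $\sum_iw_i\Delta_i(a,q)\ge(1-p)x+pz$. As in \eqref{eq:gibbs},
\[
(1-t)D(q\|f_\varphi)+tD(q\|f_\theta)\ge(1-t)D_t(\theta\|\varphi).
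\]
Applying \eqref{eq:pair} to the minimizing pair gives $(1-t)x+tz\ge0$ for some $t\le1/M\le p$. This number is a convex combination of $x$ and $(1-p)x+pz$, so one of those two is nonnegative. Lemma~\ref{lem:var} gives $\Lambda_a(w)\ge0$.

For $\kappa=\gamma$, condition \eqref{eq:pair} reads $\gamma\le\gamma_T^*$. For $\kappa=0$ it reads $\gamma\le\gamma_W^*$, because $D_t$ is nondecreasing in $t$. Theorem~\ref{thm:worst} now follows from Theorem~\ref{thm:region}.

For Corollary~\ref{cor:decoy}, take $s>0$ from Lemma~\ref{lem:sep} and put $q=f_i^a$ in \eqref{eq:gibbs}. This gives
\[
-(1-s)\kappa_i+s\big(D(f_i^a\|f_j^a)-\gamma_j\big)\ge0,
\]
and the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

When all $\kappa_i$ are zero, in any model,
\begin{equation}\label{eq:count}
\Lambda(I)\ge0\quad\Longleftrightarrow\quad\max_a\Phi_a(w)\ge0\ \text{ for every }w .
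\end{equation}
Indeed, $\Lambda_a(w)\ge\Phi_a(w)$. Conversely, if $\Phi_a(w)<0$, then $\sum_iw_i\Delta_i(a,q_w)<0$ by \eqref{eq:gibbs}. The terms with $m_i=a$ are nonnegative, so $\Delta_j(a,q_w)<0$ for some $j$ with $m_j\ne a$. Lemma~\ref{lem:var} then gives $\Lambda_a(w)<0$.

Index the requirements by pairs $(a,\theta)$, and put
\[
p_a=\sum_\theta w_{a,\theta},\qquad S_a=\sum_\theta w_{a,\theta}d_\theta,\qquad\Gamma_a=\sum_\theta w_{a,\theta}\gamma_\theta .
\]
The Gaussian integral and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gauss}
\Phi_a(w)=S_a-\frac12\Big(\sum_\theta w_{a,\theta}\,\theta\Big)^2-\sum_{b\ne a}\Gamma_b\ \ge\ (1-p_a)S_a-\sum_{b\ne a}\Gamma_b .
\end{equation}
Equality holds if only one $\theta$ has mass in cell $a$.

\emph{Part (a).} Put mass $u$ on $(1,\theta)$ and mass $1-u$ on $(2,\theta')$. Then
\[
\Phi_1=(1-u)(ud_\theta-\gamma_{\theta'}),\qquad\Phi_2=u\big((1-u)d_{\theta'}-\gamma_\theta\big).
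\]
If \eqref{eq:two} fails for this pair, both are negative for some $u\in(0,1)$, and the profile is infeasible.

Conversely, suppose $\Phi_1(w)<0$ and $\Phi_2(w)<0$. By \eqref{eq:gauss}, both $p_1$ and $p_2$ are positive. Draw $\theta$ and $\theta'$ independently with laws $w_{1,\cdot}/p_1$ and $w_{2,\cdot}/p_2$. Then \eqref{eq:gauss} gives $p_1<\Eb\gamma_{\theta'}/\Eb d_\theta$ and $p_2<\Eb\gamma_\theta/\Eb d_{\theta'}$. Adding these and using Jensen's inequality,
\[
1<\Eb\Big[\frac{\gamma_{\theta'}}{d_\theta}+\frac{\gamma_\theta}{d_{\theta'}}\Big].
\]
So \eqref{eq:two} fails for some pair.

\emph{Part (b).} Given $w$, let $a$ maximize $S_a$, and put $S'=\sum_{b\ne a}S_b$. Then $S'\le(M-1)S_a$ and
\[
p_aS'\le p_a(1-p_a)\max_\theta d_\theta\le R(1-p_a)S_a .
\]
Hence $S'=(1-p_a)S'+p_aS'\le(M-1+R)(1-p_a)S_a$. By \eqref{eq:gauss}, $\Phi_a(w)\ge0$ for $g=1/(M-1+R)$, which proves the lower bound.

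Theorem~\ref{thm:worst}, applied to a single $\theta$, gives $g^*\le1/M$. Corollary~\ref{cor:decoy} gives $g^*\le1/R$.

It remains to exclude $g=1/M$ when $1<R\le M$. Let $d=\min_\theta d_\theta$. Put mass $u$ on a weakest anomaly in cell $1$, and mass $v=(1-u)/(M-1)$ on a strongest anomaly in each other cell. For $b\ne1$,
\[
\Phi_1=d\,(1-u)\Big(u-\frac RM\Big),\qquad
\Phi_b=d\Big[Rv(1-v)-\frac{u+(M-2)Rv}{M}\Big].
\]
At $u=R/M$ we have $v\ne1/M$ and $\Phi_b=-dR\,(v-1/M)^2<0$. For slightly smaller $u$, all $M$ values are negative. By \eqref{eq:count}, $g=1/M$ is infeasible. \qed

\subsection{Proof of Theorem \ref{thm:risk}}\label{app:risk}

An error means that the declared cell has been normal up to time $\tau$. Fix a cell $a$, a parameter $\theta\in\Ta$ and a starting time $k$. Form the likelihood ratio of $\theta$ against the true normal parameter of $a$, using the probes of $a$ from time $k$ for as long as that cell is normal. It is a nonnegative martingale with mean one, so it ever reaches $e^{A_k}$ with probability at most $e^{-A_k}$. Summing over $a$, $\theta$ and $k$ bounds the error probability by $c$.

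Let $\theta$ be the true anomaly. In the unstopped search, the post-change observations of the target are i.i.d.\ with density $f_\theta$. Let $N$ be the number of them needed until the log-likelihood ratios against all $\varphi\in\Tz$ are simultaneously at least $A_{\tau_c}$. Taking $k=\tau_c$ in \eqref{eq:stop} shows that $(\tau-\tau_c)^+\le W+N$. By Theorem~\ref{thm:region}(c), $\Eb W=O(1)$ uniformly in $\tau_c$.

For $s\in(0,1)$, the Chernoff bound gives
\[
\Pb(N>n)\le\sum_{\varphi\in\Tz}\exp\big\{s\big(A_{\tau_c}-nD_{1-s}(\theta\|\varphi)\big)\big\}.
\]
Thus $\Eb N\le A_{\tau_c}/\min_\varphi D_{1-s}(\theta\|\varphi)+O(1)$ for fixed $s$. The assumption on $\tau_c$ gives $A_{\tau_c}\sim-\log c$. Letting $c\to0$ and then $s\to0$ completes the proof. \qed

\end{document}
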